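# A sharp dimension-free dead-zone threshold for Kalman filter training with bounded regressors and noise

Claude

*Autonomous unpublished manuscript*

***Abstract*— Rubio and Yu proposed to stabilize Kalman filter training of recurrent neural networks by the dead zone $e^2<3\bar\zeta^2$, where $e$ is the output error and $\bar\zeta$ bounds the uncertainty. This paper finds the constant that should replace 3. The filter has fixed noise covariances $R_1,R_2>0$ and holds both its weights and its covariance inside the dead zone. The target weights are constant, and the regressors have norm at most $\bar B$. Put $\lambda=\bar B^2\operatorname{tr}R_1/R_2$ and $\gamma=1+\lambda/2+\sqrt{\lambda+\lambda^2/4}$. If the squared width of the dead zone is at least $\gamma\bar\zeta^2$, the filter makes only finitely many updates, with no excitation condition and no assumed covariance bound. For any smaller width, in all sufficiently large dimensions, an isotropic filter with the same $\lambda$ has unbounded weights and errors for some initial error and admissible regression data. Hence the constant 3 is valid in all dimensions exactly when $\lambda\le4/3$.**

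## I. Introduction

Recurrent neural networks are standard models for the identification of nonlinear plants, and the extended Kalman filter often trains them in far fewer steps than backpropagation [3], [4]. The filter is usually run with an artificial process noise, which keeps its gain from vanishing. The same noise lets the covariance grow in directions that the data do not excite, and this makes stability hard to prove.

A dead zone is the classical protection against bounded disturbances [5]. Projection methods and least squares methods with data-dependent weighting can bring the error down to the noise level [6], [7]. Those methods choose their gains for this purpose. They do not tell how wide the dead zone of an ordinary Kalman filter with fixed noise covariances must be.

Several results bear on that question. [8] proved stability of the Kalman parameter estimator under a stochastic excitation condition. [9] bounded the energy gain of the Kalman filter from disturbances to prediction errors. [10] bounded the cumulative loss of a related recursion for drifting regression. [13] described bursting of adaptive algorithms with poor excitation. For recurrent networks, Theorem 1 of [1] states that the weights are bounded and that the error converges to $\{e^2\le3\bar\zeta^2\}$; see also [2]. That theorem uses an additional covariance test, which cannot be passed when there are two or more weights (Remark 1). [11] obtained convergence by adapting the noise covariances. [12] used the dead zone $e^2\le4\bar\zeta^2$, held the covariance inside it, and recomputed the measurement covariance at each update. We know of no earlier necessary and sufficient condition for the filter with fixed noise covariances.

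In this paper such a condition is proved, uniformly in the number of weights, for bounded regressors and uncertainty. Theorem 1 removes the covariance test, replaces 3 by the constant $\gamma$ of the abstract, and replaces asymptotic convergence by finite termination. Above the threshold it also bounds the number of updates explicitly. Theorem 2 shows that no smaller constant works in all dimensions. The main tool is a spectral function of the covariance, added to the usual Lyapunov function. Determinant and trace potentials have been used in online learning [10], [14]; the one built here is fitted to the Riccati equation so that it gives the exact constant.

## II. Recurrent neural network training with a dead-zone Kalman filter

Let $x(k+1)=f[x(k),u(k)]$ be an unknown plant. As in [1], each state component has its own filter. We fix a component $i$, give it its own weights $\theta\in\mathbb R^d$, and model it by

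$$\hat x_i(k+1)=a\hat x_i(k)+\mathcal N_k(\hat\theta_k),\qquad |a|<1,\tag{1}$$

$$\mathcal N_k(\theta)=V_1\sigma[W_1x(k)]+V_2\phi[W_2x(k)]u(k).\tag{2}$$

Here $\theta$ collects the output rows $V_1,V_2$ and the hidden matrices $W_1,W_2$, and $\sigma,\phi$ are smooth activations. For target weights $\theta$, write

$$y_k=x_i(k+1)-ax_i(k)=\mathcal N_k(\theta)+\eta_k,$$

where $\eta_k$ is the modelling error. Put $e_k=y_k-\mathcal N_k(\hat\theta_k)$, $B_k=\nabla\mathcal N_k(\hat\theta_k)$ and $\tilde\theta_k=\theta-\hat\theta_k$. The identification error $\epsilon_k=x_i(k)-\hat x_i(k)$ satisfies

$$\epsilon_{k+1}=a\epsilon_k+e_k,\tag{3}$$

and

$$e_k=B_k^T\tilde\theta_k+\zeta_k,\tag{4}$$

where $\zeta_k$ is $\eta_k$ plus the Taylor remainder. As in [1], the data are assumed bounded:

$$|B_k|\le\bar B,\qquad|\zeta_k|\le\bar\zeta.\tag{5}$$

They may depend on the past in any way.

Choose matrices $P_1>0$, $R_1>0$ and scalars $R_2>0$, $\Delta>0$. If $|e_k|\ge\Delta$, the filter makes the *update*

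$$\begin{aligned}\rho_k&=R_2+B_k^TP_kB_k,\\ \hat\theta_{k+1}&=\hat\theta_k+P_kB_ke_k/\rho_k,\\ P_{k+1}&=P_k-P_kB_kB_k^TP_k/\rho_k+R_1.\end{aligned}\tag{6}$$

Otherwise $\hat\theta_{k+1}=\hat\theta_k$ and $P_{k+1}=P_k$. Define

$$\lambda=\frac{\bar B^2\operatorname{tr}R_1}{R_2},\qquad\gamma=1+\frac\lambda2+\sqrt{\lambda+\frac{\lambda^2}4},\tag{7}$$

so that $\gamma>1$ and $(\gamma-1)^2=\lambda\gamma$.

*Remark 1:* The rule in [1] updates the weights only if also $P_kB_kB_k^TP_k/\rho_k\ge R_1$. The left side has rank at most one and $R_1>0$. For $d\ge2$ the weights would therefore never change, so this test is dropped. The covariance is held inside the dead zone, as in [12]. Example 3 shows that the ordinary covariance recursion cannot be left running there.

*Remark 2:* Replace $B_k$ by $B_k/\bar B$, the weights by $\bar B$ times the weights, and $P_k,R_1$ by $\bar B^2P_k/R_2,\ \bar B^2R_1/R_2$. This leaves $e_k$ unchanged and gives

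$$\bar B=R_2=1,\qquad\operatorname{tr}R_1=\lambda.$$

These units are used throughout Section III.

## III. Stability analysis

Consider one update and omit the time index. Let $\bar P=P-PBB^TP/\rho$, $P^+=\bar P+R_1$ and $\tilde\theta^+=\tilde\theta-PBe/\rho$. The first lemma is the standard energy identity of least squares (see [5], [9]).

**Lemma 1:** Put $V=\tilde\theta^TP^{-1}\tilde\theta$ and $\bar V=\tilde\theta^{+T}\bar P^{-1}\tilde\theta^+$. Then

$$\bar V=V+\zeta^2-e^2/\rho.\tag{8}$$

*Proof:* We have $\bar P^{-1}=P^{-1}+BB^T$ and

$$\tilde\theta^{+T}P^{-1}\tilde\theta^+=V-\frac{2e(e-\zeta)}\rho+\frac{e^2(\rho-1)}{\rho^2},\qquad B^T\tilde\theta^+=\frac e\rho-\zeta.$$

Add the square of the second expression to the first. ∎

Thus $V$ can increase when $\rho$ is large. The constant 3 in [1] arises because, in its equation (32), a denominator $\rho R_2$ is replaced by $\rho^2$. We instead pay for large values of $\rho$ with a function of $P$.

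Put $s_*=\gamma-1$ and $p_0=s_*/(2\gamma)$, and define

$$g(t)=\max\Big\{0,\ \max_{s_*/\gamma\le c\le s_*}(2ct-c^2)\Big\},\qquad F(p)=\int_0^p\frac{g(t)}{t^2}\,dt,$$

$$\Psi(P)=\frac\gamma{\gamma^2-1}\operatorname{tr}F(P).$$

The function $g$ is continuous and vanishes on $[0,p_0]$. It satisfies $2s_*t-s_*^2\le g(t)\le\min\{t^2,2s_*t\}$. Hence $F$ is $C^1$, $0\le F'\le1$, and $F(p)\to\infty$ as $p\to\infty$. With $\ln_+=\max\{\ln,0\}$ and eigenvalues $p_j(P)$,

$$0\le\Psi(P)\le2\sum_{j=1}^d\ln_+\frac{p_j(P)}{p_0}.\tag{9}$$

**Lemma 2:** If $|B|\le1$, then

$$\Psi(P^+)-\Psi(P)\le\min\{1,\ \gamma/\rho-1\}.\tag{10}$$

*Proof:* Along a differentiable path of positive definite matrices, $\frac d{d\tau}\operatorname{tr}F(P_\tau)=\operatorname{tr}[F'(P_\tau)\dot P_\tau]$. On the path $\bar P+\tau R_1$ this gives

$$\operatorname{tr}F(P^+)-\operatorname{tr}F(\bar P)\le\lambda.\tag{11}$$

Since $\bar P\le P$ and $F$ is nondecreasing, $\Psi$ increases by at most $\lambda\gamma/(\gamma^2-1)=(\gamma-1)/(\gamma+1)<1$.

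Next take $P_\tau=(P^{-1}+\tau BB^T)^{-1}$, $0\le\tau\le1$, which joins $P$ to $\bar P$. With $s=\rho-1$ we have $\dot P_\tau=-P_\tau BB^TP_\tau$ and $B^TP_\tau B=s/(1+\tau s)$. Use $c=s_*/(1+\tau s_*)$ in the definition of $g$. Then

$$-\frac d{d\tau}\operatorname{tr}F(P_\tau)=B^Tg(P_\tau)B\ge\frac{2ss_*}{(1+\tau s)(1+\tau s_*)}-\frac{s_*^2}{(1+\tau s_*)^2}.$$

The last fraction has integral $s_*^2/\gamma=\lambda$. Also $(1+\tau s)(1+\tau s_*)\le[1+\tau(s+s_*)/2]^2$. Integration gives

$$\operatorname{tr}F(P)-\operatorname{tr}F(\bar P)\ge\frac{4ss_*}{\rho+\gamma}-\lambda.$$

Together with (11),

$$\Psi(P^+)-\Psi(P)\le\frac\gamma{\gamma^2-1}\Big(2\lambda-\frac{4ss_*}{\rho+\gamma}\Big)=\frac{2(\gamma-\rho)}{\gamma+\rho}=\frac\gamma\rho-1-\frac{(\gamma-\rho)^2}{\rho(\gamma+\rho)}.$$

This proves (10). ∎

**Theorem 1:** Let the target weights be constant, let (4) and (5) hold, and suppose that

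$$\nu:=\gamma\bar\zeta^2/\Delta^2\le1.$$

(a) The filter (6) makes a finite number $N$ of updates. The weights and the covariance are eventually constant, $|e_k|<\Delta$ for all large $k$, and $\limsup|\epsilon_k|\le\Delta/(1-|a|)$.

(b) If $\nu<1$, then

$$(1-\nu)N\le\frac\gamma{\Delta^2}\tilde\theta_1^TP_1^{-1}\tilde\theta_1+2\sum_{j=1}^d\ln_+\frac{p_j(P_1)}{p_0}.\tag{12}$$

(c) Let $\nu<1$, $R_1=qI$ and $P_1=pI$ with $q\le p\le p_0$. With $M=|\tilde\theta_1|$,

$$N\le\frac1{1-\nu}\min\Big\{\frac{\gamma M^2}{p\Delta^2},\ \sqrt{\frac{8\gamma}q}\,\frac M\Delta\Big\},\qquad\sup_k|\tilde\theta_k|\le\frac{2M}{1-\nu}.\tag{13}$$

*Proof:* Put $\delta^2=\Delta^2/\gamma$, so that $\bar\zeta^2=\nu\delta^2$. Take the Lyapunov function

$$U=V+\delta^2\Psi(P).$$

It is nonnegative and does not change inside the dead zone. At an update $e^2\ge\gamma\delta^2$, so (8) and (10) give

$$\bar V+\delta^2\Psi(P^+)\le U+\zeta^2-\frac{e^2}\rho+\delta^2\Big(\frac\gamma\rho-1\Big)\le U-(1-\nu)\delta^2.\tag{14}$$

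The new value $V^+$ is at most $\bar V$, because $P^+\ge\bar P$. Summing (14) and using (9) proves (b), and also shows that $N$ is finite when $\nu<1$.

Now let $\nu=1$. Since $U$ does not increase, $\Psi(P_k)$ is bounded. Hence $P_k\le\bar pI$ for some $\bar p$. Let $q_0$ be the least eigenvalue of $R_1$. Then $P^+\ge(1+q_0/\bar p)\bar P$, and (14) gives

$$U^+\le U-(q_0/\bar p)V^+.$$

If another update follows, (4) forces $|\tilde\theta^+|\ge\Delta-\bar\zeta>0$, so $V^+\ge(\Delta-\bar\zeta)^2/\bar p$. Thus every update that has a successor lowers $U$ by a fixed positive amount, and $N$ is finite. The rest of (a) follows from the update rule and (3).

For (c), note that $\Psi(P_1)=0$, so the first bound on $N$ is (12). Use a superscript $(j)$ for values after $j$ updates, and put $\pi_j=p+jq$. Then $P^{(j)}\le\pi_jI$. In the next update $\bar P+qI\ge(\pi_{j+1}/\pi_j)\bar P$, so (8) gives

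$$\pi_{j+1}V^{(j+1)}\le\pi_j\big(V^{(j)}+\bar\zeta^2\big).$$

Consequently

$$|\tilde\theta^{(j)}|^2\le\pi_jV^{(j)}\le M^2+\bar\zeta^2\sum_{i<j}\pi_i.\tag{15}$$

In particular $V^{(j)}\le M^2/[(j+1)q]+j\nu\delta^2$. Also $\Psi(P^{(j)})\le j$ by (10). For $j\le N$, summing (14) over the remaining updates gives $(N-j)(1-\nu)\delta^2\le U^{(j)}$. Therefore

$$N(1-\nu)\delta^2\le\frac{M^2}{(j+1)q}+2j\delta^2.$$

This holds trivially for $j>N$ as well. The choice $j=\lfloor M/(\delta\sqrt{2q})\rfloor$ gives the second bound on $N$. Inserting both bounds into (15),

$$|\tilde\theta_k|^2\le M^2+\nu\delta^2\Big(pN+\frac{qN^2}2\Big)\le M^2\Big[1+\frac\nu{1-\nu}+\frac{4\nu}{(1-\nu)^2}\Big]=\frac{(1+3\nu)M^2}{(1-\nu)^2}.$$

This proves (13). ∎

*Remark 3:* The proof of (b) also allows $R_1\ge0$ to vary with time, provided $\operatorname{tr}R_1\le\lambda$. Suppose $R_1\to0$, as in Remark 4 of [1]. Starting the argument late enough shows that every $\Delta>\bar\zeta$ gives finite termination. No predictor can guarantee an error below $\bar\zeta$, since $\zeta_k$ may have the sign of $B_k^T\tilde\theta_k$.

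Assumption (5) includes the Taylor remainder, which depends on the weights being trained. Near the target weights, (13) removes this circularity.

**Corollary 1:** Let the filter be tuned as in Theorem 1(c), let $|\eta_k|\le\bar\eta$, and put $M'=2M/(1-\nu)$. Suppose that on the ball of radius $M'$ about $\theta$, each $\nabla\mathcal N_k$ is $L$-Lipschitz and has norm at most $\bar B$. If $\bar\eta+LM'^2/2\le\bar\zeta$, then (5) holds, and Theorem 1 applies with both layers trained.

*Proof:* The proof of (13) applies to a finite data record, so it bounds $|\tilde\theta_k|$ using (5) only at times before $k$. If $|\tilde\theta_k|\le M'$, Taylor's formula gives (5) at time $k$. The claim follows by induction. ∎

The model in [1] lets the target weights follow a random walk, although the stability proof there keeps them fixed. The function $U$ covers this case too.

**Corollary 2:** Let $\theta_{k+1}=\theta_k+\omega_k$ be a square-integrable martingale with deterministic $\theta_1$, and let $B_k,\zeta_k$ be adapted to its filtration. Assume (4) and (5) with $\tilde\theta_k=\theta_k-\hat\theta_k$, and let $\nu<1$ and $P_1\ge R_1$. The number $N_T$ of updates up to time $T$ satisfies

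$$(1-\nu)\delta^2\,\mathbb EN_T\le U(1)+\sum_{k<T}\mathbb E\,\omega_k^TR_1^{-1}\omega_k.$$

*Proof:* Let $\tau_j$ be the smaller of $T$ and the time of the $j$th update. Put $\Omega_j=\theta_{\tau_{j+1}}-\theta_{\tau_j}$. For all vectors $z,\Omega$,

$$(z+\Omega)^T(\bar P+R_1)^{-1}(z+\Omega)\le z^T\bar P^{-1}z+\Omega^TR_1^{-1}\Omega.$$

Use this between consecutive updates and sum (14):

$$(1-\nu)\delta^2N_T\le V(\tau_1)+\delta^2\Psi(P_1)+\sum_{j\ge1}\Omega_j^TR_1^{-1}\Omega_j.$$

The $\tau_j$ are bounded stopping times. Orthogonality of martingale increments and $P_1^{-1}\le R_1^{-1}$ give the result. ∎

We now show that $\gamma$ cannot be lowered. For $d\ge6$ put $l=\lceil\sqrt d\,\rceil$, $n=d+2l$, $q=\lambda/d$ and

$$\gamma_d=\frac{(1-1/l)\,\gamma^{\,1-4l/n}}{1+\lambda n/(8dl)}.\tag{16}$$

Then $n\ge4l$, and $\gamma_d=\gamma-O(d^{-1/2})$ for fixed $\lambda$. The construction uses regressors that contain all frequencies except the lowest ones. By the waterbed effect, the filter then amplifies a constant disturbance.

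**Lemma 3:** There are an orthogonal matrix $S$ on $\mathbb R^{d-1}$ with $S^n=I$ and a vector $\beta$ with $|\beta|<1$ that have the following properties.

(i) From every $\Pi>0$, the iteration

$$\Pi^+=S\Big(\Pi-\frac{\Pi\beta\beta^T\Pi}{1+\beta^T\Pi\beta}\Big)S^T+qI\tag{17}$$

converges exponentially to a matrix $\Pi_*$. With $\rho_*=1+\beta^T\Pi_*\beta$ and $K_*=\Pi_*\beta/\rho_*$, the matrix $A_*=S(I-K_*\beta^T)$ has spectral radius below one.

(ii) There are a vector $\vartheta$ and a number $H\ge\sqrt{\gamma_d}$ such that

$$\vartheta=S(\vartheta-K_*),\qquad\beta^T\vartheta=1-1/H.\tag{18}$$

*Proof:* Let $z_j=\exp(2\pi\mathrm ij/n)$. Let $S$ be the cyclic shift of $\mathbb R^n$, restricted to the real invariant subspace with eigenvalues $z_j$, $l<j<n-l$. This subspace has dimension $d-1$. Let $\beta$ be the orthogonal projection onto it of a coordinate vector. The component of $\beta$ along each unit eigenvector has modulus $n^{-1/2}$. Thus $|\beta|^2=(d-1)/n<1$, and $(\beta^T,S)$ is observable.

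For an observable pair and positive definite process covariance, the Riccati iteration converges to its stabilizing fixed point [15, Ch. 4]. The derivative of (17) there is $X\mapsto A_*XA_*^T$, so the convergence is exponential. This proves (i).

For (ii), define

$$G(z)=1+\beta^T(zI-S)^{-1}SK_*=\frac{\det(zI-A_*)}{\det(zI-S)}.$$

For $|z|=1$ and $Y=zI-S$, the fixed-point equation gives

$$qI-\rho_*SK_*K_*^TS^T=\Pi_*-S\Pi_*S^T=Y\Pi_*Y^*+Y\Pi_*S^T+S\Pi_*Y^*.$$

Multiply by $\beta^TY^{-1}$ on the left and by its adjoint on the right. This yields the classical spectral factorization

$$\rho_*|G(z)|^2=\Phi(z):=1+\frac qn\sum_{l<j<n-l}\frac1{|z-z_j|^2}.\tag{19}$$

Both determinants in $G$ are monic polynomials with all zeros in the closed unit disc. By Jensen's formula, $\ln\rho_*$ is therefore the mean of $\ln\Phi$ on the unit circle. The determinants are real and have no zeros in $[1,\infty)$, so $G(1)>0$. Put

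$$H=1/G(1),\qquad\vartheta=-(I-S)^{-1}SK_*.$$

Then (18) holds and $H^2=\rho_*/\Phi(1)$.

It remains to estimate this ratio. Two points of the circle at angular distance $2\pi t/n\le\pi$ are at least $4t/n$ apart. Hence

$$\Phi(1)\le1+\frac{2q}n\sum_{t>l}\frac{n^2}{16t^2}\le1+\frac{\lambda n}{8dl}.\tag{20}$$

The sum over all $n$ roots of unity is

$$\sum_j\frac1{|z-z_j|^2}=\frac{n^2}{|z^n-1|^2}\ge\frac{n^2}4.$$

On the arc $4\pi l/n\le\arg z\le2\pi-4\pi l/n$, the $2l+1$ terms omitted in (19) total at most $(2l+1)n^2/(16l^2)\le n^2/(4l)$. Since $qn\ge\lambda$, on this arc

$$\Phi(z)\ge\Big(1-\frac1l\Big)\Big(1+\frac\lambda{|z^n-1|^2}\Big)=\Big(1-\frac1l\Big)\gamma\,\frac{|z^n-1/\gamma|^2}{|z^n-1|^2}.$$

The equality uses $\gamma+1/\gamma=2+\lambda$. The arc consists of $n-4l$ periods of $z^n$, and the logarithm of the last fraction has mean zero over each period. Off the arc, $\Phi\ge1$. Therefore $\rho_*\ge(1-1/l)\gamma^{1-4l/n}$. With (20), this gives $H^2\ge\gamma_d$. ∎

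**Theorem 2:** Let $\lambda>0$, $d\ge6$, $R_1=(\lambda/d)I$ and $P_1=pI$ with any $p>0$. Suppose $0<\Delta^2<\gamma_d\bar\zeta^2$. Then there are an initial error $\tilde\theta_1$ and regressors $|B_k|\le1$ such that, in (4) and (6) with $\zeta_k\equiv\bar\zeta$, every step is an update and

$$\sup_k|\hat\theta_k|=\infty,\qquad\limsup_{k\to\infty}|e_k|=\infty.$$

In particular, this happens in all sufficiently large dimensions whenever $\Delta^2<\gamma\bar\zeta^2$.

*Proof:* By scaling, take $\bar\zeta=1$. The first $d-1$ coordinates will keep the filter outside the dead zone, while the error in the last one grows.

*Step 1: coordinates.* At time $k$, apply the orthogonal map $\operatorname{diag}(S^{k-1},1)$, which leaves $R_1=qI$ unchanged. In this frame write

$$\tilde\theta=\begin{pmatrix}\xi\\w\end{pmatrix},\qquad P=\begin{pmatrix}\Pi&(D/w)\chi\\(D/w)\chi^T&D\end{pmatrix},\qquad B=\begin{pmatrix}\beta\\v/w\end{pmatrix},$$

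where the scalar $v$ is ours to choose. This splitting resembles the separation of a bias state in [17]. Put $r=D/w^2$ and $t=q/D$. Then

$$w^2=\frac q{rt},\qquad|B|^2=|\beta|^2+\frac{v^2rt}q.\tag{21}$$

With $h=\beta^T\chi+v$ and $b=\Pi\beta+rv\chi$, we have

$$e=\beta^T\xi+v+1,\qquad PB=\begin{pmatrix}b\\Dh/w\end{pmatrix},\qquad\rho=1+\beta^Tb+rvh.$$

An update multiplies $w$ by $\alpha_1=1-rhe/\rho$ and $D$ by $\alpha_2=1-rh^2/\rho+t$. In the next frame,

$$\begin{aligned}&\Pi^+=S(\Pi-bb^T/\rho)S^T+qI,\qquad\xi^+=S(\xi-be/\rho),\\&\chi^+=\frac{\alpha_1}{\alpha_2}S(\chi-bh/\rho),\qquad r^+=\frac{r\alpha_2}{\alpha_1^2},\qquad t^+=\frac t{\alpha_2}.\end{aligned}\tag{22}$$

Write $X=(\Pi,\xi,\chi)$ and $Z=(X,r,t)$. The map (22) is smooth in $(Z,v)$ near every point with $\Pi>0$, $r=0$ and $t\ge0$. Actual filter states have $r,t>0$; the boundary values serve only as limits.

*Step 2: an attracting point.* Choose $E$ with $\Delta<E<H$, and put $v_*=E/H-1$. By (18), for $v=v_*$ the point

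$$Z_*=(X_*,0,0),\qquad X_*=\big(\Pi_*,\ E\vartheta,\ (E-H)\vartheta\big)$$

is fixed. At this point $e=E$ and $h=E-H$.

The derivative of $X^+$ with respect to $X$ at $Z_*$ is block triangular. Its diagonal blocks are $A_*\otimes A_*$, $A_*$ and $A_*$. So there are a norm and constants $\mu<1$ and $C$ such that, near $Z_*$,

$$\|X^+-X_*\|\le\mu\|X-X_*\|+C(r+t).\tag{23}$$

Put $c_1=(H-E)E/\rho_*>0$, $c_2=(H-E)^2/\rho_*>0$ and $\Lambda=c_2r+t$. As $Z\to Z_*$ with $r,t\ge0$,

$$\alpha_1=1+c_1r+o(\Lambda),\qquad\alpha_2=1-c_2r+t+o(\Lambda).$$

It follows that, near $Z_*$ and for some $c_3>0$,

$$\Lambda^+-\Lambda=-(t-c_2r)^2-2c_1c_2r^2+o(\Lambda^2)\le-c_3\Lambda^2.\tag{24}$$

Choose $\varepsilon$ small, and then $\varepsilon'$ small relative to $\varepsilon$. By (23) and (24), the set

$$\mathcal O=\{\|X-X_*\|<\varepsilon,\ \ r,t\ge0,\ \ \Lambda<\varepsilon'\}$$

is invariant under $v=v_*$, and every trajectory in it tends to $Z_*$. We can also arrange that $e>\Delta$, $\alpha_1,\alpha_2>0$ and $|B|\le1$ throughout $\mathcal O$. By (21), actual trajectories in $\mathcal O$ have $|w|\to\infty$.

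*Step 3: reaching $\mathcal O$.* Initially $\Pi_1=pI$, $\chi_1=0$, $t_1=q/p$ and $r_1=p/w_1^2$. Use $v=E-1-\beta^T\xi$, which makes $e=E$.

First consider the limit $r_1=0$. Then $r_k=0$, $t_k\to0$, and $\Pi_k$ follows (17). The gains $K_k=\Pi_k\beta/\rho_k$ converge exponentially to $K_*$, and

$$\xi_{k+1}-E\vartheta=S(\xi_k-E\vartheta)-ES(K_k-K_*).$$

Choose

$$\xi_1=E\vartheta+E\sum_{j\ge1}S^{1-j}(K_j-K_*).$$

Then $\xi_k\to E\vartheta$, and so $v_k\to v_*$. Furthermore,

$$\chi_{k+1}=(1+t_k)^{-1}S\big[(I-K_k\beta^T)\chi_k-K_kv_k\big].$$

The matrix of this linear recursion tends to the stable matrix $A_*$, and its input converges. Hence $\chi_k\to(E-H)\vartheta$. Thus $Z_k\to Z_*$, and $Z_{k_0}\in\mathcal O$ for some $k_0$.

By continuity, $Z_{k_0}\in\mathcal O$ also for small $r_1>0$, that is, for large finite $w_1$. For such $w_1$, the finitely many earlier steps have $\alpha_1>0$ and, by (21), $|B|\le1$.

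*Step 4: bursts.* For $E'>\Delta$, let a burst be $n$ steps with $v=E'-1-\beta^T\xi$. During a burst $e=E'$.

A burst started at $Z_*$ returns to $Z_*$. Indeed, $r=t=0$ and $\Pi=\Pi_*$ throughout. The vector $\xi-E'\vartheta$ is multiplied by $S$ at each step, and $S^n=I$. The vector $\xi-\chi$ remains equal to $H\vartheta$, since its recursion does not involve $v$. By continuity, a burst started close enough to $Z_*$ keeps $\alpha_1>0$ and $|B|\le1$, and ends in $\mathcal O$.

After Step 3, repeat the following for $j=1,2,\dots$. Hold $v=v_*$ until $|w|\ge j$ and $Z$ is close enough to $Z_*$ for a burst with $E'=\Delta+j$, and then perform that burst. Step 2 shows that each wait is finite. Every step is an update, and both $w$ and $e$ are unbounded. ∎

*Remark 4:* Theorem 2 concerns the data class (4), (5), which is the class used in the proof in [1]. Its data are realized by the model $\mathcal N_k(\theta)=\theta^Tu(k)$ with $u(k)=B_k$. We do not claim that every sigmoidal network can produce them. For fixed $d\ge6$ and isotropic $R_1$, the two theorems place the critical value of $\Delta^2/\bar\zeta^2$ in $[\gamma_d,\gamma]$. Its exact value in a fixed dimension is not determined here.

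*Remark 5:* Persistent excitation does not lower the dimension-free threshold for finite termination. The regressors $S^{1-k}\beta\in\mathbb R^{d-1}$ have period $n$, and their outer products over one period sum to $I$. With $R_1=qI$, $P_1=\Pi_*$, $\tilde\theta_1=H\vartheta$, $\zeta_k\equiv1$ and $\Delta\le H$, equation (18) gives $e_k\equiv H$.

## IV. Examples

The following examples are analytical.

*Example 1 (the constant 3).* By (7), $\gamma\le3$ exactly when $\lambda\le4/3$. The simulation in [1] uses $R_1=0.1I_4$ and $R_2=1.2$, so $\lambda=\bar B^2/3$. Theorem 1 justifies the constant 3 for these values when $\bar B\le2$. For $\bar B=1$ it allows $\gamma\approx1.77$ instead. In the other direction, $\lambda=2$ and $d=900$ give $\gamma_d>3$, so the constant 3 permits divergence.

*Example 2 (comparison with the gradient rule).* Take $d=2$, $\zeta_k=0$ and the dead-zone rule $\hat\theta^+=\hat\theta+\mu Be$ with $0<\mu<2$. While $|\tilde\theta|\ge\Delta$, there is a unit regressor with $e=\Delta$. The resulting update lowers $|\tilde\theta|^2$ by $\mu(2-\mu)\Delta^2\le\Delta^2$. This rule can therefore be forced to make $\lfloor M^2/\Delta^2\rfloor$ updates. A fixed Kalman filter tuned as in Theorem 1(c) makes $O(M/\Delta)$ updates on all admissible data.

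*Example 3 (the covariance must be held).* Let $d=2$, $R_1=qI$, $R_2=1$ and $\zeta_k=0$. Suppose that the covariance recursion in (6) also runs inside the dead zone. Choose orthonormal coordinates in which $\tilde\theta=(M,0)^T$, and suppose $M\ge2\Delta$.

Apply $B=(c,0)^T$ repeatedly, with $c=\Delta/(2M)$. The weights do not change. The entries of the covariance obey

$$P_{11}^+=\frac{P_{11}}{1+c^2P_{11}}+q,\qquad P_{12}^+=\frac{P_{12}}{1+c^2P_{11}},\qquad P_{22}^+=P_{22}-\frac{c^2P_{12}^2}{1+c^2P_{11}}+q.$$

So $P_{11}$ stays bounded, $P_{12}\to0$ and $P_{22}\to\infty$. Now apply $B=(2,1)^T/\sqrt5$, for which $e=2M/\sqrt5>\Delta$. As the preceding wait grows, the new weight error tends to $(M,-2M)^T$. After a long enough wait, its norm exceeds $2M$. Repeating the procedure makes the weights and errors unbounded. This works for every $\Delta>0$, without any noise.

*Example 4 (a wide network).* Let

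$$\mathcal N_k=m^{-1/2}\sum_{j=1}^mv_j\tanh(w_j^Tx(k)),$$

with $|x(k)|\le1$ and target output weights $|v_j|\le1$. Consider the ball of radius $M'$ about the target, and let $m\ge M'^2$. There the gradient has norm at most $\sqrt5$. The Hessian is block diagonal, with norm at most $(2+M')/\sqrt m$.

For fixed $M$, $\nu<1$ and $\bar\zeta>\bar\eta$, the conditions of Corollary 1 on the network thus hold for all large $m$. This is the lazy training regime of [16]. It can be used here because the weight bound in (13) does not depend on $d$.

## V. Conclusions

For a Kalman filter with fixed noise covariances, held inside its dead zone, the condition $\Delta^2\ge\gamma\bar\zeta^2$ is necessary and sufficient for stability in all dimensions under bounded regressors and uncertainty. The constant $\gamma$ depends only on $\bar B^2\operatorname{tr}R_1/R_2$. At or above the threshold, training toward constant target weights stops after finitely many updates. Below it, in high dimension, a constant disturbance can make both the weights and the errors unbounded. The exact threshold for a prescribed number of weights remains open.
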